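# The optimal constant for adaptive submodular secretary problems, and a 0.549 guarantee for streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive stochastic maximization with a budget of $k$ items that arrive in random order. Fujii and Kashima obtained $0.16$ times the utility of the optimal pool-based policy in the stream setting and $0.08$ times in the secretary setting, assuming policy-adaptive submodularity. We improve both guarantees and remove that assumption. For every adaptive monotone and adaptive submodular objective and every budget, we achieve $1/\mathrm e$ in the secretary setting. This is the largest constant that can hold for all budgets. In the stream setting we achieve $0.549$ for every budget while storing a single candidate. Both algorithms simulate greedy selection from a random partition of the items, for which we give a new analysis.

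## 1 Introduction

An active learner chooses which instances to label, using the labels it has already obtained. A pool-based learner can choose any instance at any time. A stream-based learner sees the instances one after another. It must either work with little memory (the *stream setting*) or decide on each instance when it arrives (the *secretary setting*).

For pool-based learning, Golovin and Krause [8] showed that the greedy policy is a $(1-1/\mathrm e)$-approximation whenever the utility is adaptive monotone and adaptive submodular. Fujii and Kashima [7] brought this framework to randomly ordered streams. Their guarantees require a stronger property, *policy-adaptive submodularity*, which imposes diminishing returns on entire policies. This property can fail even for a linear utility when the states are correlated, and so can the sampling lemma on which their analysis rests [7, Examples A.6 and C.7].

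Two questions remain. Is adaptive submodularity enough? And does competing with an adaptive policy force a smaller constant than the $1/\mathrm e$ of the classical secretary problem? For deterministic monotone submodular objectives, $1/\mathrm e$ was recently attained by Abdi et al. [1]. For adaptive objectives, the constants of [7] are, to our knowledge, the best published.

Our contributions are as follows. Each assumes only adaptive monotonicity and adaptive submodularity.

- In the secretary setting, `GroupSecretary` achieves $1/\mathrm e\approx0.368$ for every $k$, in place of $0.08$. No larger constant holds for all $k$. For every $k\ge2$ our ratio strictly exceeds $1/\mathrm e$, so $k=1$ is the unique worst budget.
- In the stream setting, `GroupStream` achieves $0.549$ for every $k$, in place of $0.16$. Like the algorithm of [7], it uses $\mathrm O(1)$ space and evaluates one marginal gain per item.
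- We bound the utility of greedy selection from a random partition after any number of steps. We also show that a secretary algorithm can reproduce this process exactly, up to an independent random number of steps.

## 2 Problem Settings

Let $V$ be a set of $n$ items and $\mathcal Y$ a finite set of states. A realization $\Phi:V\to\mathcal Y$ is drawn from a prior $p$, which may have arbitrary correlations. Selecting $v$ reveals $\Phi(v)$. The observations form a partial realization $\psi\subseteq V\times\mathcal Y$, whose utility is $f(\psi)\ge0$. For $\psi$ of positive probability, the expected marginal gain of $v$ is

$$\Delta(v|\psi)=\mathbb E\big[f(\psi\cup\{(v,\Phi(v))\})-f(\psi)\ \big|\ \Phi\text{ is consistent with }\psi\big].$$

It is zero if $v$ has already been observed. Throughout, $(f,p)$ is assumed to be

- *adaptive monotone:* $\Delta(v|\psi)\ge0$, and
- *adaptive submodular:* $\Delta(v|\psi)\ge\Delta(v|\psi')$ whenever $\psi\subseteq\psi'$.

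Write $f_{\rm avg}(\pi)$ for the expected utility of a policy $\pi$. Let $\pi^*$ be an optimal pool-based policy that selects at most $k$ items, and put $\mathrm{OPT}=f_{\rm avg}(\pi^*)$. We may take $\pi^*$ to be deterministic.

The items arrive in a uniformly random order, independent of $\Phi$. An algorithm knows $n$ and $k$, but it can evaluate the objective only on items that have arrived. Selections are irrevocable. In the stream setting, the algorithm may select any item it has kept in memory. As in [7], the space bound does not count the observations already made. In the secretary setting, it may select only the arriving item, and memory is unrestricted.

We say that $v$ *beats* $v'$ at $\psi$ if $\Delta(v|\psi)>\Delta(v'|\psi)$, with ties broken by a fixed order on the items. Our algorithms use only such comparisons, and only at their current observations.

## 3 Greedy Selection from Random Groups

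Both algorithms are built on the following pool-based policy.

**Definition 3.1** (Group greedy policy). Let $m\ge k$ be an integer. Give each item an independent uniform label in $\{1,\dots,m\}$, independently of $\Phi$, and let $B_i$ be the set of items with label $i$. At step $i$, select the item of $B_i$ that beats all others in $B_i$ at the current observations. If $B_i$ is empty, select nothing. We write $\pi_j$ for the policy that performs steps $1,\dots,j$.

Define

$$I(y)=\int_0^y\frac{1-\mathrm e^{-u}}{u}\,du=\sum_{a\ge1}\frac{(-1)^{a+1}y^a}{a\cdot a!}.$$

**Proposition 3.2.** *Let $\ell\ge\max\{k,\,m-\frac12\}$ be a real number, and put*

$$c_r=\frac{1-\mathrm e^{-r/\ell}}{r},\qquad F(j)=1-\prod_{r=k-j+1}^{k}(1-c_r).$$

*Then $f_{\rm avg}(\pi_j)\ge F(j)\,\mathrm{OPT}$ for $0\le j\le k$. Moreover,*

$$F(j)\ge\frac jk\,F(k)\qquad\text{and}\qquad F(k)\ge1-\mathrm e^{-I(k/\ell)}.$$

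## 4 Algorithms

### 4.1 Algorithm for the Stream Setting

As in [7], we cut the stream into $k$ segments and select the best item of each. We draw the segment lengths at random, following [2, 12], so that different items fall into segments independently.

---
**Algorithm 1** `GroupStream`

1. Set $\psi:=\emptyset$ and $n':=n$.
2. For $i=1,\dots,k$:
   - Draw $n_i\sim\mathrm{Binomial}\big(n',1/(k-i+1)\big)$ and set $n':=n'-n_i$.
   - Read the next $n_i$ items, keeping only the best one at $\psi$.
   - If $n_i>0$, select that item and add its observation to $\psi$.
---

**Theorem 4.1.** *Let $(f,p)$ be adaptive monotone and adaptive submodular. For every $k\ge1$,* `GroupStream` *selects at most $k$ items, uses $\mathrm O(1)$ space and $n$ evaluations of $\Delta$, and has expected utility at least*

$$\big(1-\mathrm e^{-I(1)}\big)\,\mathrm{OPT}\ \ge\ 0.549\,\mathrm{OPT}.$$

### 4.2 Algorithm for the Secretary Setting

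A secretary algorithm cannot wait for the end of a segment. We instead build each group out of rejected items, at the moment its winner arrives.

The algorithm keeps a *reserve* $P$ of rejected items. An arriving item is compared with a random *panel* $Q\subseteq P$. If it beats the whole panel, it is selected, and it and the panel become a completed group. Otherwise it joins the reserve. An auxiliary Poisson clock produces the empty groups.

For $k=1$, `GroupSecretary` runs the classical secretary algorithm [6] on the values $\Delta(v|\emptyset)$. For $k\ge2$ it proceeds as follows.

---
**Algorithm 2** `GroupSecretary`

1. Draw $n$ independent uniform points of $[0,k+1)$ and assign them, in increasing order, as the arrival times. Independently, draw the *ticks* of a rate-one Poisson process on $[0,k+1)$.
2. Set $\psi:=\emptyset$, $P:=\emptyset$ and $j:=0$.
3. Process the arrivals and ticks in time order. Let $t$ be the time of the current event.
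   - If $t<j+1$, reject an arriving item and add it to $P$. Ignore a tick.
   - If $t\ge j+1$, draw a fresh panel $Q$ by including each item of $P$ independently with probability $1/(t-j)$.
     - *Arrival of $v$.* If $v$ beats every item of $Q$ at $\psi$, select $v$, update $\psi$, and set $B_{j+1}:=Q\cup\{v\}$, $P:=P\setminus Q$ and $j:=j+1$. Otherwise reject $v$ and add it to $P$.
     - *Tick.* If $Q=\emptyset$, set $B_{j+1}:=\emptyset$ and $j:=j+1$.
---

**Theorem 4.2.** *Let $(f,p)$ be adaptive monotone and adaptive submodular. For every $k\ge1$,* `GroupSecretary` *selects at most $k$ items, uses at most $nk$ evaluations of $\Delta$, and has expected utility at least $\mathrm{OPT}/\mathrm e$. Its ratio is at least $0.3689>1/\mathrm e$ for every $k\ge2$, and at least $0.549-\mathrm O(k^{-1/2})$ as $k$ grows.*

*No algorithm in the secretary setting guarantees a constant larger than $1/\mathrm e$ for all $k$, even for policy-adaptive submodular objectives.*

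## 5 Overview of Theoretical Analysis

We outline the argument here. The complete proofs are in Appendices A–C.

The analysis in [7] compares the algorithm with the best policy on the items that have not yet arrived. Bounding the value of that policy is what requires policy-adaptive submodularity. We avoid this comparison. Once the realization is fixed, $\pi^*$ selects a fixed set $O$, and we only track the marginal gains of the items of $O$.

Fix a threshold $x$, and call an item *high* while its marginal gain exceeds $x$. A step of the group greedy policy has three possible outcomes.

- It selects a high item of $O$. Fewer such items remain, so they collide less often in later groups.
- It selects no high item. The remaining high items were then absent from this group, so they are more likely to lie in each later group.
- It selects a high item outside $O$. It then gains without using up an item of $O$.

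After $z$ steps of the first two kinds, the next step selects a high item with probability at least $c_{k-z}$ times the number of high items in $O$. This coefficient increases with $z$. A step of the third kind does not increase it, but a potential function shows that the extra gain pays for the delay. Integrating over $x$ gives Proposition 3.2, and hence Theorem 4.1.

For `GroupSecretary`, we compute the distribution of the entire state in closed form. Whenever $t\ge j+1$, groups are completed at average rate exactly one, whatever the instance. The completed groups have the law in Definition 3.1 with $m=k+1$, stopped after an independent number $J$ of steps. The difference $k-J$ is the endpoint of a reflected random walk, whose mean is known. Together with Proposition 3.2 this settles all $k\ge3$. A short additional estimate settles $k=2$.

## 6 Related Work

**Stream-based active learning.** Sabato and Hess [13] emulate pool-based algorithms exactly on an unbounded i.i.d. stream. One of their methods redraws a pool until the desired item is the last to arrive. Our panels serve a similar purpose. Because our stream is finite, we reuse unsuccessful panels and prove that this introduces no bias.

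**Adaptive submodular maximization.** The model and the closest guarantees are those of Fujii and Kashima [7]. Our Lemma A.1 is the policy concatenation argument of Golovin and Krause [8]. Tang and Yuan [14] treat adversarial arrival orders. They obtain $(1-1/\mathrm e)/4$ under a cardinality constraint, assuming semi-policywise submodularity and an offline estimate of the optimum.

**Submodular maximization in the stream and secretary settings.** The results in this paragraph and the next concern deterministic objectives. Agrawal, Shadravan and Stein [2] and Liu, Rubinstein, Vondrák and Zhao [12] achieve $1-1/\mathrm e-\varepsilon$ on random streams by storing $\mathrm O_\varepsilon(k)$ candidates and choosing a solution at the end. Liu et al. also show that beating $1-1/\mathrm e$ by a constant requires $\Omega(n)$ memory. We use their observation that conditioning on a greedy history cannot make an unselected item less likely to lie in the next window. Lemma A.2 is a quantitative form of it.

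The segment approach to the submodular secretary problem is due to Bateni, Hajiaghayi and Zadimoghaddam [3], and better ratios were obtained in [5, 11]. Abdi et al. [1] attain $1/\mathrm e$ for monotone objectives on every matroid, and $1-1/\mathrm e-o(1)$ for large cardinality budgets. They too split gains over thresholds and simulate online an auxiliary process that selects items after their arrival, an idea with precedents for additive objectives such as [9]. Our auxiliary process, its simulation by panels, and the potential function are different, and our benchmark is an adaptive policy.

## 7 Concluding Remarks

Adaptive monotonicity and adaptive submodularity suffice in both settings, and the best budget-independent constant in the secretary setting is exactly $1/\mathrm e$.

We do not claim that our secretary ratio is optimal for any individual $k\ge2$, or that $0.549$ is optimal for streams. It is open whether constant space permits $1-1/\mathrm e$ for every $k$. `GroupSecretary` may store a linear number of rejected items, and it would also be interesting to attain $1/\mathrm e$ for every $k$ in constant space.

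## A Proofs for the Group Greedy Policy

In all proofs we subtract $f(\emptyset)$ from $f$, so that $f(\emptyset)=0$. This leaves the marginal gains unchanged. Adding the nonnegative constant back preserves any ratio that is at most one.

Let $s_i$ be the item selected at step $i$, with $s_i=\bot$ if $B_i=\emptyset$. By convention $\bot$ has gain zero and is beaten by every item. Let $\psi_i$ be the observations after step $i$. Let $O=O(\Phi)$ be the set that $\pi^*$ selects under $\Phi$, so that $|O|\le k$. Define

$$g_i=\mathbb E\big[\Delta(s_i|\psi_{i-1})\big],\qquad \Gamma_i=g_1+\dots+g_i,\qquad R_i=\mathbb E\Big[\sum_{o\in O}\Delta(o|\psi_i)\Big].$$

**Lemma A.1** (cf. [8]). *We have $f_{\rm avg}(\pi_i)=\Gamma_i$ and $R_i\ge\mathrm{OPT}-\Gamma_i$.*

*Proof.* Fix the labels, so that $\pi_i$ is deterministic. A deterministic policy reaches a given node of its decision tree exactly when $\Phi$ is consistent with the observations at that node. Its expected utility is therefore the expected sum of the values $\Delta(v|\psi)$ at its selections. This proves the first claim.

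Now run $\pi_i$ and $\pi^*$ one after the other, each ignoring the other's observations. The combined observations do not depend on which runs first. Running $\pi^*$ first shows, by adaptive monotonicity, that their expected utility is at least $\mathrm{OPT}$. If $\pi_i$ runs first, then by adaptive submodularity each $o\in O$ contributes at most $\Delta(o|\psi_i)$ to the sum of gains. Averaging over the labels gives $\mathrm{OPT}\le\Gamma_i+R_i$. ∎

### A.1 Counting at a threshold

Fix a realization $\Phi=\phi$ of positive probability and a threshold $x\ge0$. Then $O$ is fixed and only the labels are random.

An item $v$ is *high at step $i$* if $\Delta(v|\psi_{i-1})>x$. Such an item has not been selected earlier, and it was high at every earlier step. Put

$$X_i=\mathbf 1\big[\Delta(s_i|\psi_{i-1})>x\big],\qquad N_i=\big|\{o\in O:\Delta(o|\psi_i)>x\}\big|.$$

The sequence $N_i$ is nonincreasing. Integrating $\mathbb E[X_i]$ and $\mathbb E[N_i]$ over $x\ge0$ and averaging over $\phi$ gives $g_i$ and $R_i$, respectively.

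Call step $i$

- a *miss* if $X_i=0$,
- a *hit* if $X_i=1$ and $s_i\in O$,
- an *extra* if $X_i=1$ and $s_i\notin O$.

The history $\mathcal H_i=(s_1,\dots,s_i)$ determines the types of the first $i$ steps and the items that are high at step $i+1$. Let $C_i$ be the event that $B_i$ contains an item of $O$ that is high at step $i$. Let $A_i$ be the event that it contains such an item outside $O$.

**Lemma A.2.** *Condition on a history $\mathcal H_{i-1}$ with $D$ misses. Then $A_i$ and $C_i$ are independent, and*

$$\mathbb P[C_i\mid\mathcal H_{i-1}]\ge1-\Big(1-\frac1{m-D}\Big)^{N_{i-1}}.$$

*Proof.* The given history occurs if and only if both of the following hold.

- Each $s_l\ne\bot$ with $l<i$ has label $l$.
- Each other item $v$ avoids every label $l<i$ for which $v$ beats $s_l$ at $\psi_{l-1}$.

These are separate conditions on the individual labels. The labels of the unselected items therefore remain independent, each uniform on its allowed set, and every allowed set contains $i$. Since $A_i$ and $C_i$ concern disjoint sets of items, they are independent.

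An item that is high at step $i$ beats $s_l$ at $\psi_{l-1}$ for every earlier miss $l$. It thus has at most $m-D$ allowed labels, which gives the bound. ∎

### A.2 Inequalities for the coefficients

Let $\eta(u)=u/(1-\mathrm e^{-u})=\frac u2+\frac u2\coth\frac u2$, with $\eta(0)=1$. This function is convex on $[0,\infty)$, since

$$(y\coth y)''=\frac{2(y\coth y-1)}{\sinh^2y}\ge0.$$

Its derivative increases from $\frac12$ to $1$. Put $Z(r)=\ell\,\eta(r/\ell)$, so that $c_r=1/Z(r)$. Because $\ell\ge k$,

$$Z(0)=\ell,\qquad \tfrac12\le Z'\le1,\qquad \ell\le Z(r)\le2\ell\quad(0\le r\le k).\tag{1}$$

In particular, $1>c_1>\dots>c_k>0$.

**Lemma A.3.** *Let $r\ge1$, $D\ge0$ and $N\ge0$ be integers with $N\le r+D\le k$. Then*

$$1-\Big(1-\frac1{m-D}\Big)^N\ge c_rN.$$

*Proof.* We may assume $N\ge1$. For $u,w>0$, let $H(u,w)=w\,\eta(u/w)$. This function increases in $u$. As the perspective of a convex function, it is jointly convex.

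For $L>1$, Jensen's inequality gives $-\ln(1-1/L)=\int_{L-1}^Ldy/y\ge1/(L-\frac12)$. Hence $1-1/L\le\exp(-1/(L-\frac12))$ for all $L\ge1$. Taking $L=m-D$ and using $\ell\ge m-\frac12$, we obtain

$$1-\Big(1-\frac1{m-D}\Big)^N\ge1-\mathrm e^{-N/(\ell-D)}=\frac N{H(N,\ell-D)}\ge\frac N{H(r+D,\ell-D)}.$$

Since $0\le D\le\ell-r$, the point $(r+D,\ell-D)$ lies on the segment from $(r,\ell)$ to $(\ell,r)$. Also $H(r,\ell)=1/c_r$. By convexity it suffices to prove $H(\ell,r)\le H(r,\ell)$.

With $y=r/\ell\in(0,1]$, this inequality is equivalent to $y\,\mathrm e^{-1/y}\le y-1+\mathrm e^{-y}$. Since $u\mathrm e^{-u}\le1/\mathrm e$ for all $u$,

$$y\,\mathrm e^{-1/y}\le\frac{y^2}{\mathrm e}=y^2\int_0^1(1-u)\mathrm e^{-u}\,du\le y^2\int_0^1(1-u)\mathrm e^{-uy}\,du=y-1+\mathrm e^{-y}.\qquad∎$$

For $0\le z,d\le k$, define the weights

$$\lambda_z=\prod_{r=k-z+1}^{k}\frac1{1-c_r},\qquad \mu_d=\prod_{r=1}^{d}\frac1{1-c_r}.$$

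Thus $\lambda_0=\mu_0=1$ and $F(j)=1-1/\lambda_j$.

**Lemma A.4.** *If $z+d\le k$, then $\lambda_z\mu_d\ge\lambda_{z+d}$. If also $d\ge1$, then*

$$\lambda_z(\mu_d-\mu_{d-1})\le\lambda_{z+d}/k.$$

*Proof.* Put $\theta=\ell/(\ell-\frac12)$. The factors $1/(1-c_r)$ decrease with $r$, and by (1) each is at least $\theta$. The quotient $\lambda_{z+d}/\lambda_z$ is a product of $d$ of these factors with distinct indices. Hence

$$\theta^d\le\lambda_{z+d}/\lambda_z\le\mu_d.$$

This proves the first claim. For the second, let $\delta_d=\mu_d-\mu_{d-1}=c_d\mu_d$. By (1),

$$\delta_1=\frac1{Z(1)-1}\le\frac\theta\ell,\qquad \frac{\delta_d}{\delta_{d-1}}=\frac{Z(d-1)}{Z(d)-1}\le\frac{Z(d-1)}{Z(d-1)-\frac12}\le\theta\quad(d\ge2).$$

Therefore $\delta_d\le\theta^d/\ell\le\lambda_{z+d}/(k\lambda_z)$. ∎

### A.3 The potential argument

**Lemma A.5.** *For $1\le j\le k$,*

$$\sum_{i=1}^j\lambda_ig_i\ge\sum_{i=1}^j(\lambda_i-\lambda_{i-1})R_{i-1}.$$

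*Proof.* Fix $\phi$ and $x$ as in Section A.1. Let $z_i$ be the total number of hits and misses in the first $i$ steps, and put $b_i=\lambda_{z_i}\mu_{i-z_i}$. Lemma A.4 gives $b_i\ge\lambda_i$. Define

$$M_i=\sum_{l=1}^i\big[\lambda_lX_l-(\lambda_l-\lambda_{l-1})N_{l-1}\big]-(b_i-\lambda_i)N_i.$$

Then $M_0=0$, and

$$M_i-M_{i-1}=\lambda_iX_i+(b_i-\lambda_i)(N_{i-1}-N_i)-(b_i-b_{i-1})N_{i-1}.\tag{2}$$

We show that (2) has nonnegative expectation given $\mathcal H_{i-1}$. Write $z=z_{i-1}$, $d=i-1-z$, $N=N_{i-1}$ and $r=k-z\ge1$. Let $D$ be the number of misses so far. The $z-D$ hits selected distinct items of $O$, so

$$N\le k-(z-D)=r+D\le k.$$

Lemmas A.2 and A.3 now give

$$c_rN\le\mathbb P[C_i\mid\mathcal H_{i-1}]\le1.\tag{3}$$

*Suppose step $i$ is an extra.* Then $X_i=1$, and Lemma A.4 gives $b_i-b_{i-1}=\lambda_z(\mu_{d+1}-\mu_d)\le\lambda_i/k$. Since $N_i\le N\le k$, the increment (2) is nonnegative.

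*Suppose step $i$ is a hit or a miss.* Then $b_i$ equals $b':=\lambda_{z+1}\mu_d$, a number determined by $\mathcal H_{i-1}$, and $b_i-b_{i-1}=c_rb'$. In this case $X_i=\mathbf 1[C_i]$. A hit selects a high item of $O$, so $N-N_i\ge X_i$. Thus

$$M_i-M_{i-1}\ge b'\big(\mathbf 1[C_i]-c_rN\big).\tag{4}$$

On $A_i$, the step is an extra or a hit. For a hit, the right side of (4) is nonnegative by (3). So the increment is nonnegative on $A_i$.

On the complement of $A_i$, the step is a hit or a miss, so (4) applies. By the independence in Lemma A.2 and by (3),

$$\mathbb E[M_i-M_{i-1}\mid\mathcal H_{i-1}]\ge b'\,\big(1-\mathbb P[A_i\mid\mathcal H_{i-1}]\big)\big(\mathbb P[C_i\mid\mathcal H_{i-1}]-c_rN\big)\ge0.$$

Hence $\mathbb E[M_j]\ge0$. Since $(b_j-\lambda_j)N_j\ge0$, it follows that

$$\sum_{i=1}^j\lambda_i\,\mathbb E[X_i]\ge\sum_{i=1}^j(\lambda_i-\lambda_{i-1})\,\mathbb E[N_{i-1}].$$

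The weights do not depend on $x$ or $\phi$. Integrating over $x$ and averaging over $\phi$ completes the proof. ∎

*Proof of Proposition 3.2.* Summation by parts and Lemmas A.5 and A.1 give

$$\begin{aligned}\lambda_j\Gamma_j&=\sum_{i=1}^j\big[\lambda_ig_i+(\lambda_i-\lambda_{i-1})\Gamma_{i-1}\big]\\&\ge\sum_{i=1}^j(\lambda_i-\lambda_{i-1})(R_{i-1}+\Gamma_{i-1})\ \ge\ (\lambda_j-1)\,\mathrm{OPT}.\end{aligned}$$

Thus $f_{\rm avg}(\pi_j)\ge F(j)\,\mathrm{OPT}$.

Next, $F(j+1)-F(j)=c_{k-j}/\lambda_j$. With $r=k-j\ge2$, the following increment divided by this one equals $(Z(r)-1)/Z(r-1)$, which is at most $1$ by (1). So $F$ is concave. Since $F(0)=0$, we get $F(j)\ge(j/k)F(k)$.

Finally, $Z'\le1$ gives

$$-\ln(1-c_r)=\int_{r-1}^r\frac{dy}{Z(r)-(r-y)}\ge\int_{r-1}^r\frac{dy}{Z(y)}.$$

Summing over $r$ yields $\ln\lambda_k\ge\int_0^kdy/Z(y)=I(k/\ell)$. ∎

For $k=2$ we need a slightly sharper estimate.

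**Lemma A.6.** *If $k=2$ and $m=3$, then $\Gamma_1\ge\frac5{18}\mathrm{OPT}$ and $\Gamma_2\ge\frac{29}{54}\mathrm{OPT}$.*

*Proof.* Fix $\phi$ and $x$. Since $N_0\le2$,

$$\mathbb E[X_1]\ge\mathbb P[C_1]=1-(2/3)^{N_0}\ge\tfrac5{18}N_0.$$

Integrating and applying Lemma A.1 gives the first claim.

Let $T=15X_1+24\,\mathbb E[X_2\mid\mathcal H_1]-9N_1$. By Lemma A.2, $\mathbb E[X_2\mid\mathcal H_1]$ is at least $1-2^{-N_1}$ after a miss, and at least $1-(2/3)^{N_1}$ otherwise. This gives the following lower bounds on $T$.

| | $N_1=0$ | $N_1=1$ | $N_1=2$ |
|---|---|---|---|
| $X_1=0$ | $0$ | $3$ | $0$ |
| $X_1=1$ | $15$ | $14$ | $31/3$ |

On $A_1$ we have $X_1=1$, so $T\ge\frac{31}3\ge\frac{35}9N_0$.

On the complement of $A_1$, the event $C_1$ forces a hit, and then $N_1\le1$. So $T\ge14\cdot\mathbf 1[C_1]$ there. By independence, the conditional mean of $T$ is at least $14\cdot\frac5{18}N_0=\frac{35}9N_0$.

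Hence $\mathbb E[T]\ge\frac{35}9N_0$. Integrating over $x$ and averaging over $\phi$ gives $15g_1+24g_2\ge\frac{35}9R_0+9R_1$. Add $9g_1$ to both sides and apply Lemma A.1:

$$24\,\Gamma_2\ge\Big(\frac{35}9+9\Big)\mathrm{OPT}=\frac{116}9\,\mathrm{OPT}.\qquad∎$$

## B Proof of the Exact Simulation

In this section $k\ge2$ and $m=k+1$. Put $\chi_j(t)=\mathbf 1[t\ge j+1]$. Consider a counter on $[0,m)$ that starts at $0$ and moves from $j$ to $j+1$ at rate $\chi_j(t)$. Let $y_j(t)$ be the probability that it equals $j$ at time $t$. With $y_{-1}=0$,

$$y_j'=\chi_{j-1}y_{j-1}-\chi_jy_j.\tag{5}$$

Let $J\in\{0,\dots,k\}$ be the final value of the counter.

**Lemma B.1.** *The expected utility of* `GroupSecretary` *is $\sum_{j=0}^k\mathbb P[J=j]\,f_{\rm avg}(\pi_j)$.*

*Proof.* Fix $\Phi=\phi$. Because the arrival order is uniform, the times assigned to the items of $V$ are independent and uniform on $[0,m)$. At time $t$, each unseen item therefore arrives at rate $1/(m-t)$.

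Describe the state of the algorithm by $(B_1,\dots,B_j;P)$, and let $U$ be the set of remaining, unseen items. Each selected item is the best of its group at the preceding observations. So $B_1,\dots,B_j$ determine $\psi$, by the same rule as in Definition 3.1. The state is thus a finite Markov chain. Its rates are piecewise continuous and bounded on compact subintervals of $[0,m)$, so its forward equations have a unique solution.

Write $\sigma=t-j$ and $\tau=m-t$. We claim that the probability of the state $(B_1,\dots,B_j;P)$ at time $t$ is

$$y_j(t)\,W,\qquad\text{where }W=m^{-n}\sigma^{|P|}\tau^{|U|}.\tag{6}$$

With $0^0=1$, this is correct at $t=0$. For $t<j$, both (6) and the flow into the state vanish. For $t>j$, we substitute (6) into the forward equation. Put $\alpha=1-1/\sigma$. There are three kinds of flow.

*Flow out of the state.* Every arrival changes the state. So does a tick with an empty panel, provided $\chi_j=1$. The outflow is

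$$y_jW\Big(\frac{|U|}\tau+\chi_j\alpha^{|P|}\Big).\tag{7}$$

*Flow in by a rejection.* Let $v\in P$, and let $\rho(v)$ be the number of items of $P$ that beat $v$ at $\psi$. The state with reserve $P\setminus\{v\}$ and $v$ unseen has probability $y_jW\tau/\sigma$. From there, $v$ arrives at rate $1/\tau$ and is rejected with probability $1-\chi_j\alpha^{\rho(v)}$. The values $\rho(v)$ run through $0,\dots,|P|-1$. This inflow is therefore

$$\frac{y_jW}\sigma\sum_{v\in P}\big(1-\chi_j\alpha^{\rho(v)}\big)=y_jW\Big(\frac{|P|}\sigma-\chi_j\big(1-\alpha^{|P|}\big)\Big).\tag{8}$$

*Flow in by completing $B_j$, for $j\ge1$.* Before this transition, the panel includes each reserve item with probability $1/(\sigma+1)$.

If $B_j\neq\emptyset$, the arriving item must be the best item $v$ of $B_j$. The previous reserve must be $P\cup(B_j\setminus\{v\})$, and the panel must be $B_j\setminus\{v\}$. The inflow is

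$$y_{j-1}m^{-n}(\sigma+1)^{|P|+|B_j|-1}\tau^{|U|+1}\cdot\frac{\chi_{j-1}}\tau\cdot\Big(\frac1{\sigma+1}\Big)^{|B_j|-1}\Big(\frac\sigma{\sigma+1}\Big)^{|P|}=\chi_{j-1}y_{j-1}W.\tag{9}$$

If $B_j=\emptyset$, the transition is a tick with an empty panel, and the inflow has the same value:

$$y_{j-1}m^{-n}(\sigma+1)^{|P|}\tau^{|U|}\cdot\chi_{j-1}\Big(\frac\sigma{\sigma+1}\Big)^{|P|}=\chi_{j-1}y_{j-1}W.$$

Add (8) and (9) and subtract (7). The terms containing $\alpha^{|P|}$ cancel, leaving

$$y_jW\Big(\frac{|P|}\sigma-\frac{|U|}\tau\Big)+(\chi_{j-1}y_{j-1}-\chi_jy_j)W.$$

By (5), this is the derivative of $y_jW$. This proves (6).

Now let $t\uparrow m$. Only states with $U=\emptyset$ retain any probability. The final list of groups equals $(B_1,\dots,B_j)$ with probability

$$\mathbb P[J=j]\cdot m^{-n}(m-j)^{\,n-|B_1|-\dots-|B_j|}.$$

The second factor is the probability that independent uniform labels produce these first $j$ groups. Thus, for every $\phi$, the algorithm's observations have the same law as those of $\pi_J$, with $J$ independent of the labels. The law of $J$ does not depend on $\phi$, so averaging over $\phi$ proves the lemma. ∎

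To compute the mean of $J$, we use the following formula.

**Lemma B.2** (Kac [10]). *If $S_0=0,S_1,S_2,\dots$ are the partial sums of i.i.d. integrable random variables, then*

$$\mathbb E\Big[\max_{0\le l\le k}S_l\Big]=\sum_{l=1}^k\frac{\mathbb E[\max\{S_l,0\}]}{l}.$$

**Lemma B.3.** *We have $\mathbb E[J]=k\kappa_k$, where*

$$\kappa_k=1-\frac1k\sum_{l=1}^k\frac{\mathrm e^{-l}l^l}{l!}.$$

*The sequence $\kappa_k$ is increasing, and $\kappa_k\ge1-\sqrt{2/(\pi k)}$. For $k=2$,*

$$\mathbb P[J=1]=\mathrm e^{-1},\qquad\mathbb P[J=2]=1-\mathrm e^{-1}-\mathrm e^{-2}.$$

*Proof.* Let $K_i$ be the value of the counter just before time $i+1$. Then $K_0=0$, $J=K_k$, and

$$K_i=\min\{K_{i-1}+\xi_i,\ i\},$$

where the $\xi_i$ are independent Poisson variables of mean one. The lag $L_i=i-K_i$ satisfies $L_i=\max\{L_{i-1}+1-\xi_i,\,0\}$. Unroll this recursion and reverse the order of the $\xi_i$. This shows that $L_k$ has the law of $\max_{0\le l\le k}S_l$, where $S_l=l-(\xi_1+\dots+\xi_l)$.

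The following sum telescopes:

$$\mathbb E[\max\{S_l,0\}]=\sum_{a=0}^{l-1}(l-a)\frac{\mathrm e^{-l}l^a}{a!}=\frac{\mathrm e^{-l}l^l}{(l-1)!}.$$

Lemma B.2 now gives the formula for $\mathbb E[J]$.

Consecutive terms $\mathrm e^{-l}l^l/l!$ have ratio $(1+1/l)^l/\mathrm e<1$, so their averages decrease and $\kappa_k$ increases. By Stirling's bound, the $l$th term is at most $(2\pi l)^{-1/2}$. Summing gives the lower bound on $\kappa_k$.

For $k=2$, we have $\mathbb P[J=0]=\mathrm e^{-2}$ and

$$\mathbb P[J=1]=\mathbb P[\xi_1=0,\ \xi_2=1]+\mathbb P[\xi_1\ge1,\ \xi_2=0]=\mathrm e^{-1}.\qquad∎$$

## C Proofs of the Guarantees of the Algorithms

For $0\le y\le1$, the series for $I(y)$ is alternating with decreasing terms. Truncating it after a negative term gives a lower bound.

*Proof of Theorem 4.1.* The lengths $(n_1,\dots,n_k)$ are multinomial with equal cell probabilities. Given the lengths, the segments form a uniformly random partition with those sizes. Each assignment of items to segments thus has probability

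$$\frac{n!}{n_1!\cdots n_k!}\,k^{-n}\cdot\frac{n_1!\cdots n_k!}{n!}=k^{-n}.$$

Hence `GroupStream` executes $\pi_k$ with $m=k$. Proposition 3.2 with $\ell=k$ gives the ratio $1-\mathrm e^{-I(1)}$. This exceeds $0.549$, because

$$I(1)\ge1-\tfrac14+\tfrac1{18}-\tfrac1{96}+\tfrac1{600}-\tfrac1{4320}>0.7965.$$

The algorithm evaluates each item once. It stores one candidate, that candidate's gain, and a constant number of counters. ∎

*Proof of Theorem 4.2.* For $k=1$, we have $\mathrm{OPT}=\max_v\Delta(v|\emptyset)$. The classical algorithm uses $n$ evaluations and selects a maximizer with probability at least $1/\mathrm e$ [6].

Let $k\ge2$. The $j$th group is completed at a time $t$ with $j\le t<k+1$, so at most $k$ items are selected. If gains are cached, each item is evaluated at most once for each $j\in\{0,\dots,k-1\}$. This gives at most $nk$ evaluations.

For $k=2$, Lemmas B.1, B.3 and A.6 give a ratio of at least

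$$\frac5{18}\,\mathrm e^{-1}+\frac{29}{54}\big(1-\mathrm e^{-1}-\mathrm e^{-2}\big)>0.3689.$$

For $k\ge3$, apply Proposition 3.2 with $m=k+1$ and $\ell=k+\frac12$. By Lemmas B.1 and B.3, the ratio is at least

$$\mathbb E[F(J)]\ \ge\ \kappa_kF(k)\ \ge\ \kappa_k\Big(1-\mathrm e^{-I(2k/(2k+1))}\Big).\tag{10}$$

For $k=3$, we have $c_1>0.248$, $c_2>0.217$ and $c_3>0.191$, so $F(3)>0.523$. Since $\kappa_3>0.712$, the middle expression in (10) exceeds $0.372$.

The last expression in (10) increases with $k$. At $k=4$, we have $\kappa_4>0.735$, and four terms of the series give $I(8/9)>0.723$. For all $k\ge4$, the ratio therefore exceeds $0.735\cdot0.514>0.377$. By Lemma B.3, the same expression is at least $1-\mathrm e^{-I(1)}-\mathrm O(k^{-1/2})$.

It remains to prove optimality. Correa et al. [4] showed that, for any $\delta>0$, no stopping rule guarantees $(1/\mathrm e+\delta)$ times the expected maximum of $n$ nonnegative i.i.d. values for all $n$ and all distributions unknown to the rule.

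Take $k=1$, a single state, and an additive utility. This objective is adaptive monotone. It is also policy-adaptive submodular in the sense of [7], since the gain of a policy on unobserved items does not depend on earlier observations. An i.i.d. sequence is exchangeable, so an algorithm with ratio $c$ on all such instances yields a stopping rule with ratio $c$ for every distribution. Hence $c\le1/\mathrm e$. ∎
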